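\documentclass{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\G{\mathcal{G}}
\def\J{\mathcal{J}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator*{\argmin}{argmin}
\title{\textbf{A distribution-free sharp oracle inequality for sparse PLS\\ with any number of components}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the risk of the population Partial Least Squares (PLS) predictor can be matched in polynomial time, at a fast rate, without any model. For every distribution of bounded covariates and response, and every number $K$ of components, our estimator exceeds this risk by at most $Cs\ln(np)/(n\lambda)$. Here $C$ is an absolute constant, $s$ is the number of covariates used by the first $K$ population weights, and $\lambda$ measures the inertia of the components. Approximate sparsity is covered as well. There is no condition on restricted eigenvalues, signal strength or the conditioning of the Krylov basis. In the Gaussian linear model with an arbitrary fixed design, we bound the loss by the PLS bias, with leading constant one, plus $C\tau^2s\ln(p)/(n\max(1,\lambda))$. This rate is minimax up to the form of the logarithm. The method averages elastic nets that are rotated in the complex plane, and then applies a lasso correction.
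\end{abstract}

\section{Introduction}

Consider the prediction of a real response from $p$ covariates, given observations $(X_i,Y_i)\in\RR^p\times\RR$, $i=1,\dots,n$, where $p$ may be much larger than $n$. The usual framework is the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\tau^2I_n),
\end{equation}
with a deterministic design $X\in\RR^{n\times p}$. We also study independent observations from an unknown distribution, for which no linear relation is assumed.

Partial Least Squares (PLS) regresses the response on $K$ linear combinations of the covariates, chosen one after the other for their covariance with the response. Its weights span a Krylov space \citep{Helland}. Irrelevant covariates can make PLS inconsistent \citep{Chun}, and sparse PLS algorithms therefore threshold the weights \citep{Chun,Durif}. The aim is to predict as well as PLS would with the population weights, at a cost that depends only on the covariates these weights use.

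The available theory reaches this aim in restricted situations. The asymptotic results of \citet{Cook} and \citet{ZhuSu} assume a linear model whose coefficient lies exactly in the population Krylov space. \citet{CGM23} removed this assumption for $K=1$. Under a minimal signal condition, they proved that sparse PLS satisfies, with probability $1-\delta$,
\begin{equation}\label{eq:CGM}
\frac1n\|X(\hat\beta_{sPLS}-\beta)\|_2^2\le 2B_1+D_\delta\frac{\tau^2s}{n}\max\Big(\frac{\rho(\Sigma_{\J})}{\lambda^2},\frac1\lambda\Big)\ln\frac p\delta .
\end{equation}
Here $B_K$ is the bias of the population PLS predictor with $K$ components, $\J$ is the support of the first weight, $s=|\J|$, $\Sigma_\J$ is the Gram matrix of these covariates and $\lambda$ is the inertia of the first component. They use a restricted eigenvalue condition to obtain the rate of the lasso, and they leave the case $K>1$ open.

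Later work on several components does not exploit sparsity. The bounds of \citet{CGM24} depend on the conditioning of the Krylov basis, and so do the assumptions of \citet{Lin}. \citet{HR} compare interpolated PLS iterates with gradient flow. On the side of sparse regression, fast rates in polynomial time are believed to be impossible for general designs \citep{ZWJ,KKMR,BDT}.

This paper has two goals:
\begin{itemize}
\item to match the population PLS predictor for any $K$, at a fast sparse rate and in polynomial time, with no model and no condition on the correlations;
\item to find the correct dependence on $\lambda$, and the reason why a restricted eigenvalue condition appears in \citet{CGM23}.
\end{itemize}

Our main result holds for every distribution with values in $[-1,1]^{p+1}$. Let $R$ be the mean squared prediction error and $\bar\beta_K$ the population PLS coefficient. We construct a predictor $\hat f$ such that, with probability $1-\delta$,
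\[
R(\hat f)\le\min_K\Big\{R(\bar\beta_K)+C\frac{s_K\ln(enp/\delta)}{n\lambda_K}\Big\},
\]
where $s_K$ and $\lambda_K$ extend $s$ and $\lambda$ to $K$ components. In model \eqref{eq:model}, for every design with normalized columns and every $\beta$, we obtain
\[
\frac1n\|X(\hat\beta-\beta)\|_2^2\le\min_K\Big\{B_K+C\frac{\tau^2s_K\ln(ep/\delta)}{n\max(1,\lambda_K)}\Big\}.
\]
Both estimators are new, and the results are not statements about the usual sparse PLS algorithm. Some change of algorithm is needed: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator with a sparse output satisfies the second bound.

Section~\ref{s:overview} defines the population quantities and the procedure. Sections~\ref{s:random} and~\ref{s:fixed} treat random and fixed designs, and Section~\ref{s:lower} gives lower bounds. All proofs are in the Appendix.

We write $\Sigma=X^TX/n$, $\hat\sigma=X^TY/n$, $\Gamma=\EE[\Sigma]$ and $\sigma=\EE[\hat\sigma]$, and we assume $\sigma\ne0$. For a fixed design, $\Gamma=\Sigma$ and $\sigma=\Sigma\beta$. For $u\in\CC^p$, $u^*$ is the conjugate transpose, $\|u\|_\Gamma^2=u^*\Gamma u$ and $\|u\|_\Sigma^2=u^*\Sigma u$. Soft thresholding is $\soft_t(u)_j=(1-t/|u_j|)_+u_j$. The spectral radius is $\rho(\cdot)$, and negative powers of singular matrices are taken on their range. The letter $C$ denotes absolute constants that may change from line to line.

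\section{A short overview of PLS and of the procedure}\label{s:overview}

\subsection{The population PLS predictor}

Run the PLS algorithm with $(\Gamma,\sigma)$ in place of $(\Sigma,\hat\sigma)$. Its first $K$ weights form a matrix $W\in\RR^{p\times K}$ whose columns are an orthonormal basis of
\[
\G_K=\mathrm{span}(\sigma,\Gamma\sigma,\dots,\Gamma^{K-1}\sigma),
\]
see \citet{Helland}. Throughout, $K$ ranges over the positive integers such that $\dim\G_K=K$. Since $\G_K$ lies in the range of $\Gamma$, the matrix $H=W^T\Gamma W$ is positive definite. Set
\[
\bar\beta_K=WH^{-1}W^T\sigma,\qquad r_K=\sigma-\Gamma\bar\beta_K,\qquad \lambda_K=\frac1{\Tr(H^{-1})}.
\]
The vector $r_K$ is the covariance between the covariates and the PLS residual. It is orthogonal to $\G_K$, and we never assume that it is small. The number $\lambda_1=\sigma^T\Gamma\sigma/\|\sigma\|_2^2$ is the $\lambda$ of \eqref{eq:CGM}. If $\theta$ is the smallest eigenvalue of $H$, then $\theta/K\le\lambda_K\le\theta$.

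Let $\omega_{K,j}\in[0,1]$ be the Euclidean norm of the $j$-th row of $W$. The covariates used by the weights form the set $\J_K=\{j:\omega_{K,j}\ne0\}$, and $s_K=|\J_K|$. If all $\Gamma_{jj}\le1$, then
\begin{equation}\label{eq:ls}
\lambda_K\le\sum_{j\in\J_K}\Gamma_{jj}\le s_K.
\end{equation}

Let $R(b)=\EE(Y_1-X_1^Tb)^2$ for a random design, and $R(b)=\|b-\beta\|_\Sigma^2$ for a fixed design. In both cases,
\begin{equation}\label{eq:risk}
R(b)=R(\bar\beta_K)+\|b-\bar\beta_K\|_\Gamma^2-2r_K^Tb\qquad\text{for all }b\in\RR^p.
\end{equation}
In particular, $\bar\beta_K$ minimizes $R$ over $\G_K$.

\subsection{Rotated elastic nets}

The first weight can be estimated by thresholding $\hat\sigma$. The next ones are much harder to estimate, because each step multiplies the earlier errors by $\Gamma$, whose norm is not controlled. Our procedure does not estimate the weights, and it does not involve $K$.

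For $a,\mu>0$ and $|\alpha|<\pi/2$, let $\hat v_\alpha\in\CC^p$ be the solution $v$ of
\begin{equation}\label{eq:net}
(e^{i\alpha}\Sigma+e^{-i\alpha}aI_p)v+\mu S=\hat\sigma,\qquad S\in\partial\|v\|_1.
\end{equation}
The last condition means that $|S_j|\le1$ for all $j$, and $S_j=v_j/|v_j|$ when $v_j\neq0$. For $\alpha=0$ this is the naive elastic net of \citet{ZouHastie}.

For $\alpha\ne0$, \eqref{eq:net} is not a minimization problem, but it remains easy to solve. The matrix $T=e^{i\alpha}\Sigma+e^{-i\alpha}aI_p$ has norm at most $\rho(\Sigma)+a$ and satisfies $\re(v^*Tv)\ge a\cos\alpha\,\|v\|_2^2$. With $\gamma=a\cos\alpha/(\rho(\Sigma)+a)^2$, the map
\[
v\mapsto\soft_{\gamma\mu}\big(v-\gamma(Tv-\hat\sigma)\big)
\]
is therefore a contraction of ratio $(1-\gamma a\cos\alpha)^{1/2}$. Its fixed point is the unique solution of \eqref{eq:net}.

\subsection{The estimator}

We average the solutions over $\alpha$, and then run a lasso centred at this average.

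\begin{algorithm}[h]
\caption{Averaged rotated elastic nets with a lasso correction}\label{algo}
Input: $X$, $Y$, reals $a,\mu>0$, an integer $M\ge2$ and a convex loss $\ell$
\begin{algorithmic}
\For{$m=1,\dots,M-1$}
\State solve \eqref{eq:net} with $\alpha_m=\pi/2-\pi m/M$
\EndFor
\State $\tilde\beta_a=\frac2M\sum_{m=1}^{M-1}\cos(\alpha_m)\re\hat v_{\alpha_m}$ \quad(pilot)
\State $\hat\beta_a\in\argmin_{b\in\RR^p}\big\{\frac1n\sum_{i=1}^n\ell(X_i^Tb,Y_i)+\frac\mu6\|b-\tilde\beta_a\|_1\big\}$ \quad(correction)
\end{algorithmic}
\end{algorithm}

For the parameters used below, each step can be computed to any inverse polynomial accuracy in polynomial time. The analysis rests on the following deterministic inequality.

\begin{proposition}\label{prop:key}
Fix $K$ and $0<a\le\lambda_K/20$. For $1\le m<M$, let $u_m=W(H-ae^{2\pi im/M}I_K)^{-1}W^T\sigma$, and suppose that
\begin{equation}\label{eq:noise}
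\|\hat\sigma-\sigma-(\Sigma-\Gamma)u_m\|_\infty\le\mu/2 .
\end{equation}
There is a vector $\beta^\circ\in\G_K$, depending only on $(\Gamma,\sigma,K,a,M)$, with
\begin{equation}\label{eq:circ}
\|\beta^\circ\|_\Gamma\le\|\bar\beta_K\|_\Gamma,\qquad\|\beta^\circ-\bar\beta_K\|_\Gamma\le20^{1-M}\|\bar\beta_K\|_\Gamma,
\end{equation}
such that $D=\tilde\beta_a-\beta^\circ$ satisfies
\begin{equation}\label{eq:key}
r_K^TD\ge\frac13\big(\|D\|_\Sigma^2+\mu\|D\|_1\big)-4U,\qquad U=\max_m\sum_{j=1}^p\min\Big(\frac{\mu^2}a,\mu|u_{m,j}|\Big).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{s:tech}. Note that $U\le s_K\mu^2/a$. The proposition does not say that the pilot is close to $\bar\beta_K$. In view of \eqref{eq:risk}, it says that a large departure $D$ must be a direction in which the risk decreases, by an amount proportional to $\mu\|D\|_1$. This is also the order of the cost of the lasso correction. The gain cancels the cost, which is why the leading constant is one.

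Several ingredients are known. Residuals of shifted Krylov systems are collinear, and this has been combined with integral formulas to analyse the Lanczos method \citep{FGS,CGMM}. A quadratic penalty can replace a restricted eigenvalue condition \citep{HvdG}. A lasso centred at a pilot is used in transfer learning \citep{Bastani}. To our knowledge, the rotated problem \eqref{eq:net} and the inequality \eqref{eq:key} are new.

\section{Theoretical results without a model}\label{s:random}

\subsection{Non-asymptotic control}

For convenience, the sample has size $2n$ in this section.

\begin{description}
\item[Assumption A.1.] The pairs $(X_i,Y_i)$, $1\le i\le2n$, are independent copies of a pair $(x,y)$ with values in $[-1,1]^p\times[-1,1]$.
\end{description}

For a function $f$, write $R(f)=\EE(y-f(x))^2$. Let $[t]$ be the projection of $t\in\RR$ on $[-1,1]$. Given $\delta\in(0,1)$, set $L=\ln(enp/\delta)$. Run Algorithm~\ref{algo} on the first $n$ observations with
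\[
\mu=A\sqrt{L/n},\qquad M=\lceil\ln n\rceil+2,\qquad\ell(t,y)=(t-y)^2-(|t|-1)_+^2,
\]
for each power of two $a\in[1/(40n),p]$. The loss $\ell$ is the quadratic loss, extended linearly in $t$ outside $[-1,1]$.

Next, combine the predictors $x\mapsto[x^T\hat\beta_a]$ on the last $n$ observations by the star algorithm of \citet{Audibert}. This algorithm selects the predictor with the least empirical risk, and then minimizes the empirical risk over the segments that join it to the others. Call the result $\hat f$.

\begin{theorem}\label{th:random}
There are absolute constants $A$ and $C$ such that, under Assumption A.1, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R(\hat f)\le\min_K\Big\{R(\bar\beta_K)+C\sum_{j=1}^p\min\big(\eta_K^2,\eta_K\omega_{K,j}\big)\Big\}+\frac{CL}n,\qquad\eta_K^2=\frac L{n\lambda_K}.
\end{equation}
In particular, by \eqref{eq:ls},
\[
R(\hat f)\le\min_K\Big\{R(\bar\beta_K)+2C\frac{s_KL}{n\lambda_K}\Big\}.
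\]
\end{theorem}

The proof is in Appendix~\ref{s:proofrandom}.

\subsection{Discussion}

The regression function may be nonlinear, the noise may be heteroscedastic, and $\Gamma$ may be singular or have eigenvalues of order $p$. The best linear predictor may be dense and far from $\G_K$. The constant does not depend on $K$, and the estimator knows none of $K$, $s_K$ and $\lambda_K$.

The leading constant matters in this generality. A bound with a factor $2$ on the bias, such as \eqref{eq:CGM}, is already met by the zero predictor when the components capture less than half of the linear signal. Theorem~\ref{th:random} shows that whatever they capture is recovered, up to the remainder.

It is useful to compare with general methods. Since $\|\bar\beta_K\|_1\le\sqrt{s_K/\lambda_K}$, the usual assumption-free analysis of the lasso gives a remainder of order $\sqrt{s_KL/(n\lambda_K)}$, the square root of ours. Exhaustive subset selection gives a remainder of order $s_KL/n$, which ours improves when $\lambda_K>1$. If a few strong factors drive the relevant covariates, so that $\lambda_K$ is of order $s_K$, our remainder is $L/n$ whatever the number of these covariates. Thus the benefit of abundant regressions described by \citet{Cook} survives sparsity and misspecification.

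Exact sparsity is not needed. For each $q\in(0,1]$, the sum in \eqref{eq:main} is at most $\eta_K^{2-q}\sum_j\omega_{K,j}^q$.

\section{Fixed design}\label{s:fixed}

We return to model \eqref{eq:model}, with $\tau$ known, as in \citet{CGM23}. The bias is
\[
B_K=R(\bar\beta_K)=\frac1n\inf_{v\in\G_K}\|X(\beta-v)\|_2^2 .
\]

\begin{description}
\item[Assumption A.2.] The columns of $X$ satisfy $\Sigma_{jj}\le1$ for all $j$.
\end{description}

Sample splitting is replaced by the standard cloning device. Draw $\xi\sim\mathcal N_n(0,\tau^2I_n)$ independently of $Y$. Then $Y'=Y+\xi$ and $Y''=Y-\xi$ are independent, and both follow \eqref{eq:model} with variance $2\tau^2$. Put $\hat\sigma'=X^TY'/n$ and $\mu=24\tau\sqrt{\ln(8p/\delta)/n}$. Let $M\ge2$ be the smallest integer such that $20^{M-1}\ge\|Y'\|_2/\tau$.

Run Algorithm~\ref{algo} on $Y'$ with the quadratic loss, for each power of two $a\in[1/40,p]$. To handle small values of $\lambda_K$, add the candidate
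\[
\hat\beta_0=\Sigma^{-1/2}\soft_{\mu/12}(\Sigma^{-1/2}\hat\sigma').
\]
Up to scaling, the coordinates of $\Sigma^{-1/2}\hat\sigma'$ are the CAR scores, which \citet{Zuber} threshold for variable selection. Finally, let $\hat\beta$ be the convex combination of the candidates obtained from $Y''$ by $Q$-aggregation with uniform prior \citep{DRZ}. This last step is a convex quadratic program.

\begin{theorem}\label{th:fixed}
Let $\delta\in(0,1)$. In model \eqref{eq:model} under Assumption A.2, with probability at least $1-\delta$,
\[
\frac1n\|X(\hat\beta-\beta)\|_2^2\le\min_K\Big\{B_K+C\frac{\tau^2s_K}{n\max(1,\lambda_K)}\ln\frac{ep}\delta\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{s:prooffixed}. Already for $K=1$, this removes from \eqref{eq:CGM} the signal condition, the factor $2$, the ratio $\rho(\Sigma_\J)/\lambda\ge1$ and the divergence as $\lambda\to0$. The remainder never exceeds the lasso rate $\tau^2s_K\ln(ep/\delta)/n$ by more than an absolute constant, whatever the design.

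\section{Lower bounds}\label{s:lower}

The remainders above cannot be improved, even with one component and unlimited computing time.

\begin{theorem}\label{th:lower}
Let $\lambda$ be a positive integer and $b=\lambda$, or let $\lambda\in(0,1)$ and $b=2$. Let $s=bk$ and $p=bd$, for positive integers $k$ and $d\ge4k$. There is an absolute constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item[i)] If $n\ge2d$, there is a design with all $\Sigma_{jj}=1$ on which every estimator satisfies, for some $\beta$ with $B_1=0$, $s_1=s$ and $\lambda_1=\lambda$,
\[
\frac1n\|X(\hat\beta-\beta)\|_2^2\ge c_0\frac{\tau^2s\ln(p/s)}{n\max(1,\lambda)}\quad\text{with probability at least }1/8.
\]
\item[ii)] If $\lambda$ is an integer and $n\ge k\ln(d/k)$, every predictor built from $n$ independent observations satisfies, for some distribution on $[-1,1]^{p+1}$ with $s_1=s$ and $\lambda_1=\lambda$,
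\[
R(\hat f)\ge R(\bar\beta_1)+c_0\frac{s\ln(p/s)}{n\lambda}\quad\text{with probability at least }1/8.
\]
\end{enumerate}
\end{theorem}

For fixed $\delta$, the logarithms in the upper and lower bounds have the same order when $s\le p^{0.99}$ and $n$ is at most polynomial in $p$.

The sparse estimators of \citet{CGM23} are supported in $\J_1$ with high probability. Ours need not be sparse. The next result shows that this difference is what allows us to drop every eigenvalue condition. Real inputs are read to polynomially many bits.

\begin{theorem}\label{th:np}
Fix $c_1\ge2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given $(X,Y,s_1)$, has the following property. Whenever Assumption A.2 holds, $\tau=1$, $n\ge p^{c_1}$, $\|\beta\|_\Sigma\le1$ and $B_1=0$, it returns with probability at least $2/3$ a vector $\hat\beta$ with at most $c_1s_1$ nonzero entries such that $\frac1n\|X(\hat\beta-\beta)\|_2^2\le1/16$.
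\end{theorem}

On the same instances, Theorem~\ref{th:fixed} gives a loss of order $s_1\ln(p)/n\le\ln(p)/p$. Hardness results for sparse outputs are known for general sparse vectors \citep{ZWJ,FKT}. The additional point here is that $\beta$ is an eigenvector of $\Sigma$. Both theorems are proved in Appendix~\ref{s:prooflower}.

\section{Conclusion}

The population PLS predictor is a sparse benchmark that can be matched efficiently, at a fast rate, with any number of components and arbitrary correlations. The cost depends only on the sparsity of the weights and the inertia of the components.

Some questions remain. For a random design with $\lambda_K<1$, we have not shown that polynomial-time methods must pay the factor $1/\lambda_K$. Our lower bounds use one component, so they do not decide whether $\lambda_K$ can be replaced by the smallest eigenvalue of $H$. The constants have not been tuned for practical use.

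\appendix

\section{Technical results}\label{s:tech}

In the proofs we drop the index $K$ from $\bar\beta_K$, $r_K$, $\lambda_K$, $s_K$, $\eta_K$ and $\omega_{K,j}$. Let $\theta_1,\dots,\theta_K\ge\lambda$ be the eigenvalues of $H$, and put
\[
Q(z)=\prod_{k=1}^K(1-z/\theta_k),\qquad u(z)=W(H-zI_K)^{-1}W^T\sigma .
\]

\subsection{Shifted systems}

The first lemma is the classical collinearity of shifted residuals. We include its short proof.

\begin{lemma}\label{lem:shift}
If $z\in\CC$ and $Q(z)\ne0$, then $\sigma-(\Gamma-zI_p)u(z)=r/Q(z)$.
\end{lemma}

\begin{proof}
For $1\le k\le K$ we have $\Gamma^{k-1}\sigma=WW^T\Gamma^{k-1}\sigma$. By induction, $W^T\Gamma^k\sigma=H^kW^T\sigma$ for $k\le K$. Hence $W^TQ(\Gamma)\sigma=Q(H)W^T\sigma=0$.

The function $q(t)=(1-Q(t)/Q(z))/(t-z)$ is a polynomial of degree $K-1$. The vector $u=q(\Gamma)\sigma$ therefore satisfies $u=WW^Tu$, and
\[
\sigma-(\Gamma-zI_p)u=Q(\Gamma)\sigma/Q(z).
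\]
Multiplying by $W^T$ gives $(H-zI_K)W^Tu=W^T\sigma$, so that $u=u(z)$. The case $z=0$ shows that $Q(\Gamma)\sigma=r$.
\end{proof}

The second lemma applies the Stieltjes representation used by \citet{FGS}.

\begin{lemma}\label{lem:root}
For a fixed design, $\sum_{j\notin\J_K}(\Sigma^{1/2}\beta)_j^2\le B_K$.
\end{lemma}

\begin{proof}
For $t>0$ we have $t^{-1/2}=\pi^{-1}\int_0^\infty h^{-1/2}(t+h)^{-1}dh$. Lemma~\ref{lem:shift} with $z=-h$ then gives
\[
\Sigma^{-1/2}\sigma-WH^{-1/2}W^T\sigma=F(\Sigma)r,\qquad F(t)=\frac1\pi\int_0^\infty\frac{h^{-1/2}\,dh}{(t+h)Q(-h)},
\]
where all vectors lie in the range of $\Sigma$. Since $Q(-h)\ge1$, we have $0\le F(t)\le t^{-1/2}$. Since $r=\Sigma(\beta-\bar\beta)$, it follows that $\|F(\Sigma)r\|_2^2\le\|\beta-\bar\beta\|_\Sigma^2=B_K$. Finally, $\Sigma^{-1/2}\sigma=\Sigma^{1/2}\beta$, and the rows of $W$ vanish outside $\J_K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

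\paragraph{Step 1: an identity for one angle.}
Fix $m$. Put $\kappa=e^{i\alpha_m}$, $c=\cos\alpha_m\in(0,1]$ and $z=-a\bar\kappa^2=ae^{2\pi im/M}$. Let
\[
v=\bar\kappa u_m,\qquad\Delta=\hat v_{\alpha_m}-v,\qquad\zeta=\hat\sigma-\sigma-(\Sigma-\Gamma)u_m .
\]
By Lemma~\ref{lem:shift},
\[
(\kappa\Sigma+\bar\kappa aI_p)v=(\Sigma-zI_p)u_m=\hat\sigma-\zeta-r/Q(z).
\]
Subtract this from \eqref{eq:net} and multiply on the left by $Q(z)\Delta^*$. We get
\begin{equation}\label{eq:identity}
\Delta^*r=Q(z)\big(\kappa\|\Delta\|_\Sigma^2+\bar\kappa a\|\Delta\|_2^2+N\big),\qquad N=\Delta^*(\mu S-\zeta).
\end{equation}

\paragraph{Step 2: the phase of $Q(z)$.}
The coefficient of degree $k$ of $Q$ is real, with modulus at most $(\sum_l\theta_l^{-1})^k/k!=\lambda^{-k}/k!$. Moreover, $|\im z^k|=a^k|\sin(2k\alpha_m)|\le ka^k|\sin(2\alpha_m)|\le2kca^k$. With $t=a/\lambda\le1/20$, this gives
\[
|Q(z)-1|\le e^t-1\le0.06,\qquad|\im Q(z)|\le2cte^t\le0.11\,c .
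\]
Consequently, both $\re(Q(z)\kappa)$ and $\re(Q(z)\bar\kappa)$ are at least $0.94c-0.11c\ge3c/4$.

\paragraph{Step 3: the penalty.}
Write $\hat v=\hat v_{\alpha_m}$. We have $\re(\Delta^*S)\ge\|\hat v\|_1-\|v\|_1$ and
\[
|\hat v_j|-|v_j|\ge|\Delta_j|-2\min(|\Delta_j|,|v_j|).
\]
Since $\|\zeta\|_\infty\le\mu/2$, it follows that
\[
\re N\ge\frac\mu2\|\Delta\|_1-2\mu\sum_j\min(|\Delta_j|,|v_j|),\qquad|N|\le\frac{3\mu}2\|\Delta\|_1 .
\]
By Step 2, $\re(Q(z)N)\ge\re N-0.09\mu\|\Delta\|_1$. In addition,
\[
2\mu\min(|\Delta_j|,|v_j|)-\frac{3ca}4|\Delta_j|^2\le\min\Big(\frac{4\mu^2}{3ca},2\mu|v_j|\Big)\le\frac2c\min\Big(\frac{\mu^2}a,\mu|u_{m,j}|\Big).
\]
Taking real parts in \eqref{eq:identity} now yields
\[
r^T\re\Delta\ge\frac{3c}4\|\Delta\|_\Sigma^2+\frac{2\mu}5\|\Delta\|_1-\frac{2U}c .
\]
Put $D_m=2c\re\Delta$. Then $\|D_m\|_\Sigma^2\le4c^2\|\Delta\|_\Sigma^2$ and $\|D_m\|_1\le2c\|\Delta\|_1$. Multiplying the last display by $2c$, we obtain
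\begin{equation}\label{eq:one}
r^TD_m\ge\frac13\big(\|D_m\|_\Sigma^2+\mu\|D_m\|_1\big)-4U .
\end{equation}

\paragraph{Step 4: averaging.}
The vectors that satisfy \eqref{eq:one} form a convex set containing $0$. This set therefore contains $D=M^{-1}\sum_{m=1}^{M-1}D_m$. Since $2c\bar\kappa=1-e^{2\pi im/M}$, we have $D=\tilde\beta_a-\beta^\circ$ with $\beta^\circ=W\varphi(H)W^T\sigma$, where, for $t>a$,
\[
\varphi(t)=\frac1M\sum_{m=0}^{M-1}\frac{1-e^{2\pi im/M}}{t-ae^{2\pi im/M}}=\frac{t^{M-1}-a^{M-1}}{t^M-a^M}.
\]
The second equality follows by expanding in powers of $a/t$. Hence
\[
1-t\varphi(t)=\Big(\sum_{k=0}^{M-1}(t/a)^k\Big)^{-1}\in[0,20^{1-M}]\qquad\text{for }t\ge20a .
\]
All eigenvalues of $H$ are at least $20a$, which gives \eqref{eq:circ}. \qed

\section{Proof of Theorem~\ref{th:random}}\label{s:proofrandom}

Let $P$ denote expectation over $(x,y)$ and $P_n$ the average over the first $n$ observations. Put $\epsilon=\sqrt{L/n}$. Fix a value of $K$ that attains the minimum in \eqref{eq:main}; it is not random. Let $V=\sum_j\min(\eta^2,\eta\omega_j)$.

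Since $R(\hat f)\le4$, we may assume that $V<1$ and $\epsilon\le1$. Then $\eta<1$, because otherwise $V=\eta\sum_j\omega_j\ge\sum_j\omega_j^2\ge1$. Thus $1/n\le\lambda\le p$, and the grid contains some $a\in(\lambda/40,\lambda/20]$. We fix this $a$. We take $A\ge6$, and until $A$ is chosen the constants $C$ do not depend on it.

\subsection{Deviation inequalities}

Let $u$ be in the complex span of $\G_K$, with $\|u\|_\Gamma\le2$. Then $\|u\|_2\le2/\sqrt\lambda$ and $|u_j|\le2\omega_j/\sqrt\lambda$. With $J=\{j:\omega_j\ge\eta\}$, we get
\begin{equation}\label{eq:l1}
\|u\|_1\le\frac2{\sqrt\lambda}\Big(\sqrt{|J|}+\sum_{j\notin J}\omega_j\Big)\le\frac{2(\sqrt V+V)}{\eta\sqrt\lambda}\le\frac4\epsilon .
\end{equation}
We have $\|\bar\beta\|_\Gamma^2\le\EE y^2\le1$, and $|\theta_k/(\theta_k-z)|\le2$ when $|z|=a$. These bounds therefore apply to $\beta^\circ$ and to each $u_m$. In particular,
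\begin{equation}\label{eq:UV}
U\le40A^2V .
\end{equation}

The $j$-th coordinate of the vector in \eqref{eq:noise} is $(P_n-P)[x_j(y-x^Tu_m)]$. The variable in brackets has second absolute moment at most $10$ and, by \eqref{eq:l1}, modulus at most $5/\epsilon$. Apply Bernstein's inequality to its real and imaginary parts, with a union bound over $j$ and $m$. With probability at least $1-\delta/4$, all these coordinates have modulus at most $C(\sqrt{L/n}+L/(n\epsilon))\le C\epsilon$. So \eqref{eq:noise} holds on this event if $A$ is large enough.

\begin{lemma}\label{lem:dev}
Let $\phi(h;x,y)$ vanish at $h=0$ and be $\Lambda(x,y)$-Lipschitz in $h$, where $P\Lambda^2\le C$ and $0<\Lambda\le C/\epsilon$. With probability at least $1-\delta/4$, for all $b\in\RR^p$ such that $\|b\|_1\le200np$,
\[
|(P_n-P)\phi(x^Tb;x,y)|\le C\epsilon(\|b\|_1+\epsilon).
\]
\end{lemma}

\begin{proof}
Let $Z_t$ be the supremum of the left-hand side over $\|b\|_1\le t$. We use symmetrization, the contraction principle and Bousquet's inequality \citep[Chapters 11 and 12]{BLM}. With independent random signs $e_i$, the first two give
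\[
\EE Z_t\le4t\,\EE\max_j\Big|\frac1n\sum_{i=1}^ne_i\Lambda(X_i,Y_i)X_{ij}\Big|\le4t\sqrt{\frac{2\ln(2p)P\Lambda^2}n}\le Ct\epsilon .
\]
The functions in the supremum are bounded by $t\Lambda$. By Bousquet's inequality, with probability at least $1-e^{-w}$,
\[
Z_t\le2\EE Z_t+Ct\sqrt{w/n}+Ctw/(n\epsilon).
\]
Take $w=CL$ and a union bound over the $O(L)$ radii $t=2^k\epsilon\le400np$, $k\ge0$.
\end{proof}

We apply the lemma twice. For $|y|\le1$, the function $\ell(\cdot,y)$ is $4$-Lipschitz and
\begin{equation}\label{eq:huber}
([t]-y)^2\le\ell(t,y)\le(t-y)^2 .
\end{equation}
The two functions are
\[
\phi_1(h)=\ell(x^T\beta^\circ+h,y)-\ell(x^T\beta^\circ,y),\qquad\phi_2(h)=\min\big\{h^2,(4+2|x^T\beta^\circ-y|)|h|\big\}.
\]
Their Lipschitz constants are $4$ and $8+4|x^T\beta^\circ-y|$. The latter meets the conditions of the lemma by \eqref{eq:circ} and \eqref{eq:l1}.

The radius $200np$ is large enough for our use. Multiplying \eqref{eq:net} by $\hat v_\alpha^*$ and taking real parts gives $a\cos\alpha\,\|\hat v_\alpha\|_2\le\|\hat\sigma\|_2\le\sqrt p$. Hence $\|\tilde\beta_a\|_1\le2p/a\le80np$. Comparing $\hat\beta_a$ with $b=0$ in the correction step gives $\|\hat\beta_a-\tilde\beta_a\|_1\le6/\mu+\|\tilde\beta_a\|_1$. Since $6/\mu\le\sqrt n$ and $\|\beta^\circ\|_1\le4\sqrt n$, both $\|D\|_1$ and $\|\hat\beta_a-\beta^\circ\|_1$ are at most $200np$.

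From now on we work on the intersection of the three events, which has probability at least $1-3\delta/4$.

\subsection{A comparison point}

Let $R_\ell(b)=P\ell(x^Tb,y)$ and $b^\star=\beta^\circ+D/3$. With $t=x^T\beta^\circ$, the bounds $\ell(t+h,y)\le(t+h-y)^2$ and $\ell(t+h,y)\le(t-y)^2+4|h|$ imply
\[
\ell(t+h,y)\le(t-y)^2+2(t-y)h+\phi_2(h).
\]
Taking $h=x^TD/3$ and integrating, we get
\[
R_\ell(b^\star)\le R(\beta^\circ)-\frac23r^TD+\frac23D^T\Gamma(\beta^\circ-\bar\beta)+P\phi_2(x^TD/3).
\]
By \eqref{eq:circ} and the choice of $M$, $\|\beta^\circ-\bar\beta\|_\Gamma\le\epsilon$. Hence $R(\beta^\circ)\le R(\bar\beta)+\epsilon^2$ by \eqref{eq:risk}, and $\|\Gamma(\beta^\circ-\bar\beta)\|_\infty\le\epsilon$ because $\Gamma_{jj}\le1$. Since $\phi_2(h)\le h^2$, Lemma~\ref{lem:dev} gives
\[
P\phi_2(x^TD/3)\le\frac19\|D\|_\Sigma^2+C\epsilon(\|D\|_1+\epsilon).
\]
Inserting \eqref{eq:key}, we obtain
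\begin{equation}\label{eq:gain}
R_\ell(b^\star)\le R(\bar\beta)+3U-\frac{2\mu}9\|D\|_1+C\epsilon(\|D\|_1+\epsilon).
\end{equation}

\subsection{End of the proof}

Put $E=\|\hat\beta_a-\tilde\beta_a\|_1$. Since $\|b^\star-\tilde\beta_a\|_1=\frac23\|D\|_1$, the definition of $\hat\beta_a$ gives
\[
P_n\ell(x^T\hat\beta_a,y)-P_n\ell(x^Tb^\star,y)\le\frac\mu9\|D\|_1-\frac\mu6E .
\]
Apply Lemma~\ref{lem:dev} with $\phi_1$ at $\hat\beta_a-\beta^\circ$ and at $b^\star-\beta^\circ$. This yields
\[
R_\ell(\hat\beta_a)\le R_\ell(b^\star)+\frac\mu9\|D\|_1-\frac\mu6E+C\epsilon(E+\|D\|_1+\epsilon).
\]
Together with \eqref{eq:gain},
\[
R_\ell(\hat\beta_a)\le R(\bar\beta)+3U+C\epsilon^2-\Big(\frac\mu9-C\epsilon\Big)\big(\|D\|_1+E\big).
\]
Choose $A$ so large that $\mu/9\ge C\epsilon$. By \eqref{eq:huber} and \eqref{eq:UV}, the predictor $x\mapsto[x^T\hat\beta_a]$ then has risk at most $R(\bar\beta)+C(V+L/n)$.

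\citet{Audibert} proves the following. Given $N$ fixed predictors and a response, all with values in $[-1,1]$, the star algorithm on $n$ observations has risk at most the least of their risks plus $C\ln(eN/\delta')/n$, with probability at least $1-\delta'$. We apply this conditionally on the first $n$ observations, with $N\le CL$ and $\delta'=\delta/4$. This proves \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{th:fixed}}\label{s:prooffixed}

Fix a value of $K$ that attains the minimum. The coordinates of $\hat\sigma'-\sigma$ and of $\Sigma^{-1/2}(\hat\sigma'-\sigma)$ are centred Gaussian variables with variance at most $2\tau^2/n$. The same holds for the component of $(Y'-X\beta)/\sqrt n$ along $X\beta$. Hence, with probability at least $1-3\delta/4$,
\[
\|\hat\sigma'-\sigma\|_\infty\le\frac\mu{12},\qquad\|\Sigma^{-1/2}(\hat\sigma'-\sigma)\|_\infty\le\frac\mu{12},\qquad\|\beta\|_\Sigma\le\frac{\|Y'\|_2}{\sqrt n}+\frac\mu{12}.
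\]
We show that, on this event, one candidate has loss at most $B_K+Cs\mu^2/\max(1,\lambda)$.

\subsection{Low inertia case}

Suppose that $\lambda<1$. Let $g=\Sigma^{1/2}\beta$ and $\tilde g=\soft_{\mu/12}(\Sigma^{-1/2}\hat\sigma')$. The threshold dominates the noise in each coordinate, so $|\tilde g_j-g_j|\le\min(|g_j|,\mu/6)$. The vector $\Sigma^{1/2}\hat\beta_0$ is the projection of $\tilde g$ on the range of $\Sigma$, which contains $g$. By Lemma~\ref{lem:root},
\[
R(\hat\beta_0)\le\|\tilde g-g\|_2^2\le B_K+s\mu^2/36 .
\]

\subsection{High inertia case}

Suppose that $\lambda\ge1$, and choose $a\in(\lambda/40,\lambda/20]$ in the grid. Since $\Gamma=\Sigma$, condition \eqref{eq:noise} holds for $\hat\sigma'$ whatever the value of $M$. By \eqref{eq:circ} and the choice of $M$,
\[
\|\beta^\circ-\bar\beta\|_\Sigma\le20^{1-M}\|\beta\|_\Sigma\le\tau/\sqrt n+\mu/12\le\mu .
\]
For $b^\star=\beta^\circ+D/3$, \eqref{eq:risk} and \eqref{eq:key} give
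\[
R(b^\star)\le B_K+2\mu^2+\frac29\|D\|_\Sigma^2-\frac23r^TD\le B_K+2\mu^2+3U-\frac{2\mu}9\|D\|_1 .
\]
By the definition of $\hat\beta_a$,
\begin{align*}
R(\hat\beta_a)&\le R(b^\star)+2(\hat\sigma'-\sigma)^T(\hat\beta_a-b^\star)+\frac\mu6\big(\|b^\star-\tilde\beta_a\|_1-\|\hat\beta_a-\tilde\beta_a\|_1\big)\\
&\le R(b^\star)+\frac\mu3\|b^\star-\tilde\beta_a\|_1=R(b^\star)+\frac{2\mu}9\|D\|_1 .
\end{align*}
Since $U\le40s\mu^2/\lambda$ and $s\ge\lambda$, we conclude that $R(\hat\beta_a)\le B_K+122s\mu^2/\lambda$.

\subsection{End of the proof}

\citet{DRZ} prove the following. Given $N$ fixed candidates and Gaussian noise of variance $2\tau^2$, the $Q$-aggregate has loss at most the least of their losses plus $C\tau^2\ln(N/\delta')/n$, with probability at least $1-\delta'$. We apply this to $Y''$, conditionally on $Y'$, with $N\le C\ln(ep)$ and $\delta'=\delta/4$. The additional term is absorbed because $s\ge\max(1,\lambda)$. \qed

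\section{Proofs of the results of Section~\ref{s:lower}}\label{s:prooflower}

\subsection{Proof of Theorem~\ref{th:lower}}

We use two standard facts \citep[Lemma 4.10 and Corollary 2.18]{Massart}. First, there is a family $\mathcal T$ of $k$-element subsets of $\{1,\dots,d\}$, with pairwise symmetric differences of size at least $k/2$, such that $\ln|\mathcal T|\ge\frac15k\ln(d/k)$. Second, if distributions indexed by $\mathcal T$ have pairwise Kullback divergences at most $\frac12\ln|\mathcal T|$, then any estimator of the index is wrong with probability at least $1/8$ under one of them.

Put $t^2=k\ln(d/k)/(20n)$. Divide the covariates into $d$ blocks of size $b$, and let $e_T\in\RR^p$ be the indicator of the blocks in $T$.

\emph{Proof of i).} Take $\Sigma$ block diagonal with unit diagonal. Within a block, the correlation is $1$ if $\lambda$ is an integer, and $\lambda-1$ otherwise. The rank is at most $2d\le n$, so such a design exists, and $\Sigma e_T=\lambda e_T$. The vectors $\beta_T=\tau te_T/\sqrt{\lambda s}$ have $B_1=0$, $s_1=s$ and $\lambda_1=\lambda$. For distinct $T,T'\in\mathcal T$,
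\[
\tau^2t^2/2\le\|\beta_T-\beta_{T'}\|_\Sigma^2\le2\tau^2t^2 .
\]
The divergences are at most $nt^2\le\frac12\ln|\mathcal T|$. For some $T$, the loss is therefore at least $\tau^2t^2/8$ with probability at least $1/8$. It remains to note that $k\ge s/(2\max(1,\lambda))$.

\emph{Proof of ii).} Let $\xi_1,\dots,\xi_d$ be independent random signs, and let all covariates in block $l$ equal $\xi_l$. Put $h_T=tk^{-1/2}\sum_{l\in T}\xi_l$, and let $y\in\{-1,1\}$ have conditional mean $f_T=\frac12\sin h_T$. By symmetry $\sigma$ is a multiple of $e_T$, which is nonzero because $t^2\le1/20$. So $s_1=s$ and $\lambda_1=\lambda$.

Since $\EE h_T^6\le15t^6$, we have $\|f_T-h_T/2\|_{L^2}\le t^3$. The predictor $h_T/2$ has its coefficient vector in $\G_1$, so
\[
R(\hat f)-R(\bar\beta_1)\ge\|\hat f-f_T\|_{L^2}^2-t^6 .
\]
For distinct $T,T'\in\mathcal T$ we have $\|f_T-f_{T'}\|_{L^2}\ge t/\sqrt8-2t^3\ge t/4$. The divergences are at most $\frac43n\|f_T-f_{T'}\|_{L^2}^2\le nt^2$. For some $T$, with probability at least $1/8$, the excess risk is therefore at least $t^2/64-t^6\ge t^2/128$. \qed

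\subsection{Proof of Theorem~\ref{th:np}}

For every constant $c_2>1$, the following problem is NP-hard \citep{BGLR,ABSS}. Given nonempty subsets $T_1,\dots,T_d$ of $\{1,\dots,q\}$ and an integer $k$, distinguish the case where $k$ of them form a partition from the case where every cover uses more than $c_2k$ of them. We take $c_2=3c_1$.

Let $G\in\RR^{q\times d}$ have columns $g_l\mathbf 1_{T_l}$, where $g_l$ is a power of two such that $g_l\sqrt{|T_l|}\in(1/4,1/2]$. Put $p=d+2$. Let $n$ be the smallest square that is at least $p^{c_1}+p+q+1$, and let $\gamma=1/(40nq)$. For $b=(b_+,b_-,w)\in\RR\times\RR\times\RR^d$, define $X$ by
\[
n^{-1/2}Xb=\Big(\frac{b_++b_-}2,\ \ Gw-\gamma(b_+-b_-)\mathbf 1,\ \ \gamma b,\ \ 0\Big).
\]
Then $1/16\le\Sigma_{jj}\le1$. Let $f_0\in\RR^n$ vanish except in the third block, where it equals $\sqrt n(\frac12,-\frac12,0)$. Run the algorithm on $X$, on $Y\sim\mathcal N_n(f_0,I_n)$ and on the sparsity $k+2$. Accept if the support of the last $d$ coordinates $\hat w$ of its output indexes a cover by at most $3c_1k$ sets. In the second case of the problem, we never accept.

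In the first case, let $w_l=1/g_l$ for the $k$ sets of the partition and $w_l=0$ otherwise. Put $\beta=(\frac1{2\gamma},-\frac1{2\gamma},w)$. The first two blocks of $X\beta$ vanish, so $\Sigma\beta=\gamma^2\beta$. Hence $B_1=0$ and $s_1=k+2$. Moreover $\|w\|_2^2\le16q$, which gives $\|\beta\|_\Sigma\le1$ and
\[
\|X\beta-f_0\|_2=\sqrt n\,\gamma\|w\|_2\le1/10 .
\]
The simulated $Y$ is thus within total variation $1/20$ of model \eqref{eq:model}. Sampling with finite precision adds a negligible error. With probability greater than $1/2$, the output has at most $c_1(k+2)\le3c_1k$ nonzero entries and loss at most $1/16$.

On this event, the third block gives $\gamma(\hat b_+-\hat b_-)\ge1/2$. The second block then shows that every coordinate of $G\hat w$ is at least $1/4$. So the support of $\hat w$ indexes a cover, and we accept. It follows that $\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
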